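# Probabilistic maximum independent set with greedy completion: heaviest a priori sets achieve ratio Θ(1/√Δ)

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider graphs of maximum degree Δ whose vertices are present independently. An independent set is fixed in advance, and its present part is then completed greedily. Murat and Paschos showed that an independent set of maximum total probability approximates the best a priori solution within ratio max{p_min/(1+p_max), 1/(Δ+1)}. We raise the second term to (1−o(1))/√Δ, for arbitrary probabilities, and show that this is tight up to a factor 1.57 as Δ grows.

Since such a set is hard to find, we also give a randomized reduction to weighted independent set. It yields expected ratio Ω(log Δ/(Δ log log Δ)) in polynomial time, again for arbitrary probabilities. In bipartite graphs of unrestricted degree, we prove that the known ratio 1/2 is optimal unless P = NP, and that evaluating an a priori solution is #P-hard.

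**Keywords:** a priori optimization, independent set, approximation, complexity.

## 1 Introduction

An instance of probabilistic maximum independent set consists of a graph $G=(V,E)$ and a probability $p_v\in(0,1]$ for each vertex. The set $I$ of present vertices contains each $v$ independently with probability $p_v$. An independent set $S$, the *a priori solution*, is chosen before $I$ is known. A *modification strategy* $\mathrm U$ then turns $S$ into an independent set of $G[I]$. The expected size $E_S^{\mathrm U}$ of the result is the *functional*, and one seeks a set $\hat S$ maximizing it.

Murat and Paschos [10] studied five strategies U1, …, U5 and the associated problems PIS1, …, PIS5; see [6] for a survey of the area. They identified PIS1 and PIS5 with weighted independent set (WIS) problems. For the greedy strategy U2, their main approximation result [10, theorem 10] is that a set maximizing $\sum_{v\in S}p_v$ has ratio
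$$\max\left\{\frac{p_{\min}}{1+p_{\max}},\ \frac1{\Delta+1}\right\}.\tag{1}$$
Their polynomial time version passes from an independent set algorithm to PIS2 at the price of the factor $p_{\min}/(1+p_{\max})$. For unrestricted probabilities, both guarantees are thus of order $1/\Delta$, as is the ratio $3/(\Delta+2)$ of the greedy algorithm used alone [8]. In bipartite graphs they obtained ratio $1/2$ for PIS2 and PIS4, without determining the complexity of these problems. We know of no later improvement of these bounds.

We prove the following results.

- Expression (1) can be replaced by $\max\{p_{\min},\,1/\Delta,\,(1-o(1))/\sqrt\Delta\}$ (theorem 1). This holds for U2 and U3, and even against a maximum independent set of $G[I]$ computed after seeing $I$. The order $1/\sqrt\Delta$ is exact, also when all probabilities are equal (proposition 1).
- A polynomial time ratio $c(\log\Delta)^a(\log\log\Delta)^b/\Delta$ for WIS, with $a,c>0$, carries over to PIS2 and PIS3 in expectation, with a loss of only $1-o(1)$ (theorem 2 and corollary 1). For large fixed $\Delta$, the same reduction determines their approximability up to a power of $\log\log\Delta$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (corollary 2).
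- In bipartite graphs, the functionals of PIS2, PIS3 and PIS4 are #P-hard to compute (theorem 3). None of these problems has a polynomial time ratio $1/2+\varepsilon$ there unless P = NP (theorem 4).

Two of our devices have antecedents. Building an a priori solution from a random sample is used by Shmoys and Talwar [11] for the traveling salesman, and lowering degrees by sampling is standard. Gadgets that steer the greedy algorithm appear in [5, 8, 9]. In particular, Krysta, Mari and Zhi [9] prove hardness in bipartite graphs for the different problem of finding its best tie-breaking.

In what follows, $\Delta\ge2$ bounds the degrees of $G$. We write $\Gamma[v]$ for the set formed by $v$ and its neighbors, $\Gamma[X]=\bigcup_{v\in X}\Gamma[v]$, and $p(X)=\sum_{v\in X}p_v$. The independence number is denoted by $\alpha$, and
$$W(G)=\max\{p(S):S\text{ independent in }G\},\qquad \bar\alpha=\mathbb E\,\alpha(G[I]).$$
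The a priori solutions in [10] are maximal independent sets. Our results hold with or without this requirement.

## 2 The strategies and a preliminary lemma

### 2.1 Strategies U2, U3 and U4

All three strategies keep $S\cap I$ and add vertices of the *residual graph* $G[I\setminus\Gamma[S\cap I]]$. Strategy U4 adds its isolated vertices. Strategies U2 and U3 repeatedly select a surviving vertex of minimum *key* and delete it together with its neighbors. For U2 the key is the current degree. For U3 it is the degree in the initial residual graph [10, section 2.2]. Ties are broken by any fixed rule.

In both cases, the key of a vertex lies between its current degree and its degree in $G[I]$. Moreover, the outputs of U2 and U3 contain the output of U4.

Call a strategy *saturating* if it always returns a maximal independent set of $G[I]$ containing $S\cap I$. Both U2 and U3 are saturating. For saturating strategies and for U4, we have $p(S)\le E_S^{\mathrm U}\le\bar\alpha$. A lower bound on $E_S^{\mathrm U}/\bar\alpha$ is therefore an approximation ratio.

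### 2.2 A lower bound for saturating strategies

For $\theta>0$, set
$$\ell=2\ln(\Delta+1),\qquad D_\theta=\theta\Delta+\sqrt{2\theta\Delta\ell}+\ell,\qquad \Phi_\theta=\sum_{v\in V}\min\{p_v,\theta\}.$$
Let $Z$ be a sum of independent $[0,1]$-valued variables with $\mathbb EZ\le\theta\Delta$. The number $t=\sqrt{2\theta\Delta\ell}+\ell$ satisfies $t^2\ge\ell(2\theta\Delta+t)$. Bernstein's inequality therefore gives
$$\Pr[Z>D_\theta]\le\exp\left(-\frac{t^2}{2\theta\Delta+2t/3}\right)\le\frac1{(\Delta+1)^2}.\tag{2}$$

**Lemma 1.** *For every saturating strategy $\mathrm U$, every independent set $S$ and every $\theta>0$,*
$$\Phi_\theta\le\left(1+\frac1\Delta\right)(D_\theta+1)\,E_S^{\mathrm U}.$$

**Proof.** Give vertex $u$ the weight $y_u=\min\{1,\theta/p_u\}$, so that $p_uy_u=\min\{p_u,\theta\}$. Call $u$ *good* if $u\in I$ and
$$y\big((\Gamma[v]\cap I)\setminus\{u\}\big)\le D_\theta\quad\text{for every }v\in\Gamma[u].$$
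There are at most $\Delta+1$ sums here. Each has mean at most $\theta\Delta$, and none depends on the presence of $u$. By expression (2), $u$ is good with probability at least $p_u\Delta/(\Delta+1)$. The good vertices thus have expected total weight at least $\Phi_\theta\Delta/(\Delta+1)$.

If $\Gamma[v]$ contains a good vertex, then $y(\Gamma[v]\cap I)\le D_\theta+1$. The output $M$ of the strategy is maximal, so the sets $\Gamma[v]$, $v\in M$, cover $I$. Hence the good vertices have total weight at most $(D_\theta+1)|M|$, for every $I$. Taking expectations completes the proof. ∎

## 3 The approximation of PIS2 and PIS3

### 3.1 Using a heavy independent set as a priori solution

Vertices of high probability are accounted for by the weight of $S$, and vertices of low probability by lemma 1. Balancing the two contributions gives the main result.

**Theorem 1.** *Let $\mathrm U$ be saturating, let $0<\rho\le1$, and let $S$ be an independent set with $p(S)\ge\rho W(G)$. With $x=\sqrt{\Delta/\rho}$,*
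$$\bar\alpha\le\left(1+\frac1\Delta\right)\left(x+\sqrt{x\ell}+\ell+1\right)E_S^{\mathrm U}.\tag{3}$$
*Moreover, with an absolute implied constant,*
$$\frac{E_S^{\mathrm U}}{E_{\hat S}^{\mathrm U}}\ \ge\ \frac{E_S^{\mathrm U}}{\bar\alpha}\ \ge\ \max\left\{\rho\,p_{\min},\ \frac1\Delta,\ \left(1-O\!\left(\frac{\sqrt{\log\Delta}}{\Delta^{1/4}}\right)\right)\sqrt{\frac\rho\Delta}\right\}.\tag{4}$$

**Proof.** Let $M^*$ be a maximum independent set of $G[I]$. It is independent in $G$, so $p(M^*)\le W(G)$. Writing $z_+=\max\{z,0\}$, we have for every $\theta>0$
$$|M^*|=\frac{p(M^*)}{4\theta}+\sum_{v\in M^*}\left(1-\frac{p_v}{4\theta}\right)\le\frac{W(G)}{4\theta}+\sum_{v\in I}\left(1-\frac{p_v}{4\theta}\right)_+.$$
Since $z(1-z/(4\theta))_+\le\min\{z,\theta\}$ for $z\ge0$, taking expectations gives
$$\bar\alpha\le\frac{W(G)}{4\theta}+\Phi_\theta.$$
Choose $\theta=x/(2\Delta)$. As $W(G)\le E_S^{\mathrm U}/\rho$, the first term is at most $(x/2)E_S^{\mathrm U}$. Lemma 1 bounds the second term, with $D_\theta=x/2+\sqrt{x\ell}+\ell$. This proves (3). The third bound in (4) follows because $x\ge\sqrt\Delta$.

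The first bound in (4) follows from $p_{\min}|M^*|\le W(G)\le E_S^{\mathrm U}/\rho$. For the second, the closed neighborhoods of the output vertices cover $M^*$, and each contains at most $\Delta$ vertices of $M^*$. ∎

For $\rho=1$, expression (4) is strictly larger than expression (1) on every instance. The next proposition, proved in appendix A, shows that its order in $\Delta$ is right even when one compares only with $\hat S$.

**Proposition 1.** *Let $\mathrm U$ be U2 or U3.*

*(i) For every fixed $\rho\in(0,1]$ and all large $\Delta$, some instance has a maximal independent set $S$ with $p(S)\ge\rho W(G)$ and $E_S^{\mathrm U}/E_{\hat S}^{\mathrm U}\le1.57\sqrt{\rho/\Delta}$. For $\rho=1$, this $S$ is the unique heaviest independent set.*

*(ii) For infinitely many $\Delta$, there is an instance with identical probabilities in which every maximum independent set has ratio $O(1/\sqrt\Delta)$.*

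### 3.2 Polynomial time approximations

Theorem 1 turns a WIS ratio $g/\Delta$ into a ratio of about $\sqrt g/\Delta$. To keep the whole factor $g$, we run the WIS algorithm $\mathcal A$ on a sample. All vertices of probability at least $\theta$ are sampled at the same rate $\theta$. This divides the available weight and the degree by about the same factor.

```
BEGIN (*SAMPLE(G, θ, A)*)
  put each v with p_v ≥ θ in R, independently with probability θ;
  R' ← {v ∈ R : v has at most D_θ neighbors in R};
  run A on G[R'] with vertex weights p_v;
  OUTPUT a maximal independent set S of G containing the result;
END. (*SAMPLE*)
```

**Theorem 2.** *Let $0<\theta\le1$. Suppose that $\mathcal A$ has expected ratio $\rho$ for WIS in graphs with degrees at most $D_\theta$ and weights in $[\theta,1]$. Then, for every saturating $\mathrm U$, the output of SAMPLE satisfies*
$$\bar\alpha\le\left(1+\frac1\Delta\right)^2\left(\frac1{\rho\theta}+D_\theta+1\right)\mathbb E\big[E_S^{\mathrm U}\big].$$

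**Proof.** Let $V_\theta=\{v:p_v\ge\theta\}$. A set distributed as $R$ is obtained by first drawing $I$ and then keeping each $v\in I\cap V_\theta$ independently with probability $\theta/p_v$. Let $M^*$ be a maximum independent set of $G[I]$, chosen as a function of $I$ only. Then
$$\mathbb E\big[p(M^*\cap R)\mid I\big]=\theta\,|M^*\cap V_\theta|.$$
Since $\mathbb E|M^*\setminus V_\theta|\le p(V\setminus V_\theta)\le\Phi_\theta$, we obtain
$$\mathbb E\,W(G[R])\ge\theta(\bar\alpha-\Phi_\theta).$$
Next, expression (2) and the inequality $\bar\alpha\ge p(V)/(\Delta+1)$ give
$$\mathbb E\,p(R\setminus R')\le\frac{\theta\,p(V)}{(\Delta+1)^2}\le\frac{\theta\bar\alpha}{\Delta+1}.$$
Consequently,
$$\mathbb E\big[E_S^{\mathrm U}\big]\ge\mathbb E\,p(S)\ge\rho\,\mathbb E\,W(G[R'])\ge\rho\theta\left(\frac{\Delta}{\Delta+1}\bar\alpha-\Phi_\theta\right).$$
It remains to bound $\Phi_\theta$ by lemma 1, which holds for every $S$, and to rearrange. ∎

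**Corollary 1.** *Let $g(d)=c(\ln d)^a(\ln\ln d)^b$, where $a,c>0$ and $b$ are constants. Suppose that a polynomial time algorithm has ratio $g(d)/d$ for WIS in graphs of degree at most $d$, for all large $d$. Then PIS2 and PIS3 have a randomized polynomial time algorithm with expected ratio $(1-o(1))g(\Delta)/\Delta$ as $\Delta\to\infty$, uniformly in the probabilities.*

**Proof.** Take a rational $\theta=\Theta((\ln\Delta)^{-a-1})$ and $d=\lfloor D_\theta\rfloor$. Then $d\sim\theta\Delta$ and $g(d)\sim g(\Delta)$. For $\rho=g(d)/d$, we get $1/(\rho\theta)\sim\Delta/g(\Delta)$, whereas $D_\theta=o(\Delta/g(\Delta))$. Apply theorem 2. ∎

We now use three known results on graphs of degree at most $d$.

- WIS has polynomial time ratio $\Omega(\log d/(d\log\log d))$ (Halldórsson [7]).
- Unweighted independent set has ratio $\Omega(\log^2d/(d(\log\log d)^{O(1)}))$ in time $|V|^{O(1)}2^{O(d)}$ (Bansal, Gupta and Guruganesh [2]).
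- For some constant $C$ and all large fixed $d$, unweighted independent set has no randomized polynomial time ratio $C\log^2d/d$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Bhangale and Khot [4]).

**Corollary 2.** *For large $\Delta$ and arbitrary probabilities, PIS2 and PIS3 have randomized algorithms with expected ratio*

*(i) $\Omega(\log\Delta/(\Delta\log\log\Delta))$ in polynomial time;*

*(ii) $\Omega(\log^2\Delta/(\Delta(\log\log\Delta)^{O(1)}))$ in time polynomial in the input size and in $2^\Delta$.*

*For large fixed $\Delta$, the ratio in (ii) is optimal in polynomial time up to a power of $\log\log\Delta$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Proof.** Item (i) follows from corollary 1 and [7].

For (ii), take $\theta=\Theta((\ln\Delta)^{-3})$. Weights in $[\theta,1]$ fall into $O(\log\log\Delta)$ classes, within each of which they differ by a factor at most 2. Let $\mathcal A$ run the algorithm of [2] on each class and return the heaviest result. This loses a factor $O(\log\log\Delta)$. Theorem 2 then gives (ii), by the computation of corollary 1.

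Finally, when all $p_v=1$, we have $E_{\hat S}^{\mathrm U}=\alpha(G)$, and running the strategy on $S$ produces an independent set of size $E_S^{\mathrm U}$. So the bound of [4] applies. ∎

## 4 The complexity of PIS2, PIS3 and PIS4 in bipartite graphs

### 4.1 Computing the functionals

Whether the functionals of U2 and U3 are computable in polynomial time is left open in [10, section 4.1].

**Theorem 3.** *For each of U2, U3 and U4, computing $E_S^{\mathrm U}$ is #P-hard, even if $G$ is bipartite, $S$ is maximal and all probabilities belong to $\{1/2,1\}$.*

**Proof.** Counting the vertex covers of a graph $H$, that is, the solutions of a monotone 2-CNF formula, is #P-hard [12]. Let $H$ have $n$ vertices and $m$ edges. Take its vertex–edge incidence graph. Add a vertex $z$ adjacent to all members of $E(H)$, and a vertex $s$ adjacent only to $z$. The resulting graph is bipartite, and $S=V(H)\cup\{s\}$ is a maximal independent set. Give probability $1/2$ to the vertices of $S$ and probability 1 to the others.

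Let $\xi$ count the edges of $H$ with no present endpoint, so that $\mathbb E\xi=m/4$. If $s$ is present, the residual graph consists of $\xi$ isolated vertices. Otherwise it is a star with center $z$ and $\xi$ leaves. From this star, U2 and U3 take $\max\{\xi,1\}$ vertices, while U4 takes one vertex if $\xi=0$ and none otherwise. Hence
$$E_S^{\mathrm{U2}}=E_S^{\mathrm{U3}}=\frac{n+1}2+\frac m4+\frac{\Pr[\xi=0]}2,\qquad E_S^{\mathrm{U4}}=\frac{n+1}2+\frac m8+\frac{\Pr[\xi=0]}2.$$
The number of vertex covers of $H$ is $2^n\Pr[\xi=0]$. ∎

**Remark 1.** For U4, this corrects [10, proposition 3], whose product formula treats the removals of different neighbors of a vertex as independent. If $H$ is a path with two edges, that formula replaces $\Pr[\xi=0]=5/8$ by $9/16$.

### 4.2 The ratio 1/2 is optimal

The heavier side $S$ of a bipartite graph has $p(S)\ge p(V)/2\ge\bar\alpha/2$. This is the ratio $1/2$ of [10].

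**Theorem 4.** *Let $\varepsilon>0$. Unless P = NP, none of PIS2, PIS3 and PIS4 has a polynomial time algorithm with ratio $1/2+\varepsilon$ in bipartite graphs. This holds even when all vertices have the same probability, given as part of the input.*

We reduce from minimum hitting set. An instance is a family $\mathcal F$ of $m\ge1$ nonempty subsets of a set $X_0$ of size $\nu$, and one seeks a smallest set meeting all of them. This problem is equivalent to set cover, and so has no polynomial time constant-factor approximation unless P = NP [3].

Fix $\delta<1/4$, the reciprocal of a positive integer, such that
$$(1/2+\varepsilon)(2-4\delta)>1+5\delta.\tag{5}$$
Let $k\in\{1,\dots,\nu\}$ be a guess of the optimum.

#### 4.2.1 Two auxiliary structures

Both structures are classical; see [1] for the expansion of incidence graphs. Their properties follow from Chebyshev's inequality: a sum $\xi$ of indicators with pairwise nonpositive covariances satisfies $\Pr[\xi=0]\le1/\mathbb E\xi$.

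*Test sets.* Choose a prime $P$ with $k/\delta\le P\le2k/\delta$. Embed $X_0$ in $\mathbb F_P^s$, with $s\ge1$ minimal. There are $J=P^{s+1}$ affine functions on this space, and $\nu\le J\le P^2\nu$. Let $R_1,\dots,R_J$ be their zero sets in $X_0$. For uniform $j$, the events $x\in R_j$ are pairwise independent and have probability $1/P$. Thus every nonempty $X\subseteq X_0$ satisfies
$$1-\frac{|X|}P\le\Pr_j[R_j\cap X=\emptyset]\le\frac P{|X|}.\tag{6}$$

*Incidence graph.* Join each of the $q^2$ points of $\mathbb F_q^2$ to those of the $q^2$ nonvertical lines that contain it. This graph has $q^3$ edges. A uniform nonvertical line contains a given point with probability $1/q$, and two given points with probability at most $1/q^2$. So at most $q^3/|Y|$ of the lines miss a nonempty point set $Y$. It follows that every independent set has at most $q^{3/2}$ vertices on one of the two sides.

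#### 4.2.2 The construction

Let $\lambda$ be the least power of 2 with $\lambda\ge cJm$, where $c$ is a large constant depending only on $\delta$. Set $q=\lambda^8$, and give every vertex probability $\lambda^{-13}$. The *mass* of a vertex set $Y$ is $p(Y)$. The graph consists of the following parts.

1. For each $x\in X_0$, there is a set $C_x$ of mass $\lambda$. We write $C(F)=\bigcup_{x\in F}C_x$.
2. For each $j\le J$, there is a copy of the incidence graph with sides $A_j$ and $B_j$. Each side has mass $\lambda^3$ and is split into $\lambda$ *blocks* of mass $\lambda^2$.
3. Every vertex of $B_j$ is joined to every vertex of $C(R_j)$.
4. There is a *trap* for each pair $(L,C)$ of the form $(A_j,C(F))$ with $F\in\mathcal F$, or of the form $(B_j,\emptyset)$. A trap has two kinds of new vertices:
   - a set of *guards* of mass $10\lambda^2$, each with neighborhood exactly $L\cup C$;
   - for each block $K$ of $L$, a set of *baits* of mass $\lambda$, each with neighborhood exactly $K\cup C$.

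There are no other edges. The graph is bipartite: one side consists of the sets $A_j$, the sets $C_x$ and the traps of the sets $B_j$. It can be built in polynomial time.

Put $N=J\lambda^3$. The sets $A_j$ and $B_j$ have total mass $2N$. The remaining mass is $\nu\lambda+11J(m+1)\lambda^2\le23Jm\lambda^2$, which is at most $\delta N$ for large $c$. Thus
$$\mathbb E|I|\le(2+\delta)N,\qquad \mathbb E|I|^2\le9N^2.\tag{7}$$

Fix an independent set $S$. For each $j$, choose $L_j\in\{A_j,B_j\}$ with $|S\cap L_j|\le q^{3/2}=\lambda^{12}$. Call $I$ *regular* if the following hold:

- (a) in each block, set $C_x$, guard set and bait set, the number of present vertices lies between half and twice the mass;
- (b) no edge of an incidence graph has both ends present;
- (c) $S\cap I\cap L_j=\emptyset$ for every $j$.

Condition (a) concerns at most $7Jm\lambda\le7\lambda^2/c$ sets, each of mass at least $\lambda$. By the Chernoff and union bounds, $I$ is irregular with probability at most
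$$\frac{14\lambda^2}{c}e^{-\lambda/8}+\frac J{\lambda^2}+\frac J\lambda=O(1/c).$$
Choose $c$ so that this is at most $\delta^2$. Expression (7) and the Cauchy–Schwarz inequality give
$$\mathbb E\big[\,|I|\,\mathbf 1_{\{I\text{ irregular}\}}\big]\le3\delta N.\tag{8}$$

#### 4.2.3 The analysis

In the next three lemmas, $\mathrm U$ is any of U2, U3 and U4.

**Lemma 2.** *Let $I$ be regular, and let $(L,C)$ be the pair of a trap. If $S\cap I$ misses $L\cup C$, then the output of $\mathrm U$ misses $L$.*

**Proof.** It suffices to treat U2 and U3. Suppose that the output contains a vertex $a$ of a block $K$ of $L$. Consider the first step at which a vertex $u$ of $L\cup C$ is selected.

Before this step, the solution contains no vertex of $L\cup C$. It also contains no guard of the trap and none of its baits for $K$, since these are adjacent to $a$. All neighbors of these guards and baits lie in $L\cup C$, so those that are present still survive.

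By (a), $u$ has current degree at least $5\lambda^2$. Again by (a), some bait for $K$ is present, and its degree in $G[I]$ is at most $2\lambda^2+2\nu\lambda\le4\lambda^2$. This bait has a smaller key than $u$, a contradiction. ∎

**Lemma 3.** *If $\mathcal F$ has a hitting set $X$ with $|X|\le k$, then some maximal independent set $S$ has $E_S^{\mathrm U}\ge(2-4\delta)N$.*

**Proof.** Call $j$ *free* if $R_j\cap X=\emptyset$. By (6), at least $(1-\delta)J$ indices are free. The union of $C(X)$ and of the sets $B_j$ with $j$ free is independent. Extend it to a maximal independent set $S$.

Let $I$ be regular. Since $X$ meets every $F\in\mathcal F$, condition (a) gives every vertex of every trap of $A_j$ a neighbor in $S\cap I$. These trap vertices therefore belong neither to $S$ nor to the residual graph. By (b), a present vertex of $A_j$ has no other present neighbor. So it belongs to $S$ or is an isolated vertex of the residual graph.

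The output thus contains $A_j\cap I$ for every $j$, and $B_j\cap I$ for every free $j$. The sets concerned have total mass at least $(2-\delta)N$. By (8), irregular outcomes cost at most $3\delta N$. ∎

**Lemma 4.** *If $S$ is independent and $E_S^{\mathrm U}>(1+5\delta)N$, then $X=\{x:S\cap C_x\ne\emptyset\}$ is a hitting set of size at most $2k/\delta^2$.*

**Proof.** Suppose first that $X$ misses some $F\in\mathcal F$, and let $I$ be regular. By (c), lemma 2 applies to $(A_j,C(F))$ when $L_j=A_j$, and to $(B_j,\emptyset)$ when $L_j=B_j$. So the output misses $\bigcup_jL_j$, a set of mass $N$.

Suppose next that $|X|>P/\delta$. By (6), $R_j$ meets $X$ for at least $(1-\delta)J$ indices $j$. For these indices $S\cap B_j=\emptyset$, because $S$ is independent. By lemma 2, the output misses the corresponding sets $B_j$ whenever $I$ is regular.

In both cases, a set of mass at least $(1-\delta)N$, depending only on $S$, is missed for all regular $I$. Expressions (7) and (8) then give
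$$E_S^{\mathrm U}\le(2+\delta)N-(1-\delta)N+3\delta N=(1+5\delta)N,$$
contrary to the hypothesis. Hence $X$ is a hitting set and $|X|\le P/\delta\le2k/\delta^2$. ∎

**Proof of theorem 4.** Run the supposed algorithm on the graphs built for $k=1,\dots,\nu$. From each answer, extract the set $X$ of lemma 4, and keep the smallest hitting set found. When $k$ is the optimum, lemma 3 and expression (5) show that the answer has value greater than $(1+5\delta)N$. By lemma 4, we have approximated minimum hitting set within the constant factor $2/\delta^2$ in polynomial time. Hence P = NP. ∎

## 5 Conclusions

Table 1 compares the results with those of [10].

**Table 1.** Guarantees valid for arbitrary probabilities, and complexity results.

| Question | In [10] | Here |
|---|---|---|
| PIS2, heaviest independent set | $1/(\Delta+1)$ | $(1-o(1))/\sqrt\Delta$, tight within 1.57 for large $\Delta$ |
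| PIS2, polynomial time | $1/(\Delta+1)$ | $\Omega(\log\Delta/(\Delta\log\log\Delta))$, randomized |
| PIS2, polynomial time for large fixed $\Delta$ | $1/(\Delta+1)$ | $\Omega(\log^2\Delta/(\Delta(\log\log\Delta)^{O(1)}))$, randomized |
| PIS2 and PIS4, bipartite graphs | ratio $1/2$ | ratio $1/2+\varepsilon$ is NP-hard |
| Functional of U2 | complexity open | #P-hard in bipartite graphs |

Every entry of the last column also holds for PIS3. Three questions remain. The first is the exact leading constant in theorem 1. The second is whether the ratios of corollary 2 can be reached for U4, which is not saturating. The third is the best bipartite ratio for a fixed degree or a fixed common probability, since the proof of theorem 4 uses growing degrees and a polynomially small probability.

## A Proof of proposition 1

### A.1 Arbitrary probabilities

Set $t=5/4$, $m=\lfloor\sqrt{\Delta/(t\rho)}\rfloor$ and $k=\lfloor\Delta/m\rfloor$. Take $m$ disjoint cliques of size $k$, whose vertices have probability $\pi=1/(\rho(m+1))$. Add a vertex $z$ of probability 1 adjacent to all of them. All degrees are at most $\Delta$, and $W(G)=\max\{1,m\pi\}\le1/\rho$. The maximal independent set $S=\{z\}$ therefore has $p(S)\ge\rho W(G)$, and it is the unique heaviest set when $\rho=1$. Clearly $E_S^{\mathrm U}=1$.

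Let $S'$ contain one vertex of each clique, and suppose that at least two cliques meet $I$. If $S'\cap I\ne\emptyset$, then $z$ is not in the residual graph. Otherwise $z$ has strictly largest degree in that graph, and the first selection deletes it. Either way, the output has one vertex in each clique meeting $I$. If at most one clique meets $I$, the output has size 1.

Since $\pi k\to t$, we get
$$E_{S'}^{\mathrm U}\ge m\big(1-(1-\pi)^k\big)=(1-o(1))\frac{1-e^{-t}}{\sqrt t}\sqrt{\frac\Delta\rho}.$$
Item (i) follows from $\sqrt t/(1-e^{-t})<1.568$.

### A.2 Identical probabilities

Let $G_1$ consist of $k$ disjoint cliques of size $k$. Let $G_2$ be the disjoint union of $k$ isolated vertices and three cliques of size $k^2$. Join every vertex of $G_1$ to every vertex of $G_2$, and give all vertices probability $1/k$. The maximum degree is $\Delta=3k^2+2k-1$. Every maximum independent set $S$ has size $k+3$ and lies in $G_2$.

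With probability $1-e^{-\Omega(k)}$, the graph $G_1$ and the three large cliques each have between $0.9k$ and $1.1k$ present vertices. In $G[I]$, the vertices of $G_2$ then have degree at most $2.2k$, and those of $G_1$ have degree at least $2.7k$. So either $S\cap I\ne\emptyset$ or the first selected vertex is in $G_2$. In both cases the whole output lies in $G_2$. It has at most three vertices in the large cliques, and on average one of the other $k$ vertices of $G_2$ is present. Hence
$$E_S^{\mathrm U}\le4+(k+3)e^{-\Omega(k)}=O(1).$$

Now let $S'$ contain one vertex of each clique of $G_1$. Such a clique contributes to the output whenever it meets $I$ and some vertex of $S'$ outside it is present. These two events are independent, and each has probability at least $1/2$ for $k\ge2$. Thus $E_{S'}^{\mathrm U}\ge k/4=\Omega(\sqrt\Delta)$, which proves item (ii). ∎
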